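\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.2cm,vmargin=2.75cm]{geometry}
\usepackage{setspace}

\theoremstyle{definition}
\newtheorem{assumption}{ASSUMPTION}
\theoremstyle{plain}
\newtheorem*{theorem}{THEOREM}
\newtheorem*{lemma}{LEMMA}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{\textbf{A short proof of identification in dynamic demand\\ with fixed-effects unobserved heterogeneity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that switching costs, price sensitivity, and depreciation rates are identified from a short panel in the \textit{Fixed Effects} demand model of Aguirregabiria (2023), where consumers are forward-looking. The choice histories that have been used separately for switching costs and for depreciation are instances of a single pair. The probabilities of its two members share all their factors but two, so their ratio is a ratio of logit odds, in which fixed effects and continuation values cancel. The parameters follow by substitution. So does the duration at which depreciation stops, for which the original proof relies on an outside result.
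\end{abstract}

\setstretch{1.25}

\section{Introduction}

What a household buys today depends on what it bought last and on how long ago it did so. Switching costs produce the first kind of dependence (Keane, 1997), and the depletion of inventories produces the second (Hendel and Nevo, 2006). Permanent differences in tastes can mimic both. A \textit{Fixed Effects (FE)} approach leaves the distribution of these tastes unrestricted. With forward-looking consumers it faces an added difficulty, because tastes enter the value of the future in a way that has no closed form.

Aguirregabiria (2023), building on Aguirregabiria, Gu, and Luo (2021), shows that this difficulty can be overcome.\footnote{All comparisons refer to the version of that paper dated August 15, 2022 (arXiv:2205.03948).} In his model, four periods identify price sensitivity and switching costs. Depreciation rates are identified if depreciation stops at a duration $d_j^*\leq (T-1)/2$, where $T$ is the length of the panel. His proof takes one pair of histories for switching costs and another for depreciation. It expands each of the four log-probabilities into utilities, continuation values, and logarithms of logit denominators, and then matches terms. The identification of $d_j^*$ is imported from Proposition 6 of Aguirregabiria, Gu, and Luo (2021).

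In this paper, I replace these three steps with one cancellation. Both pairs have the form
\[
(a,\,\mathbf{b}_{n-1},\,a,\,\mathbf{b}_{n+1})
\qquad\text{and}\qquad
(a,\,\mathbf{b}_{n},\,a,\,\mathbf{b}_{n}),
\]
where $a$ is a purchase and $\mathbf{b}_n$ is a run of $n$ choices of another alternative $b$. A purchase resets the consumer's state, so the run that follows it has the same probability in both histories and never has to be evaluated. What remains is the odds of $a$ against $b$ at two consecutive states. Taking $b$ to be a second brand gives switching costs and price sensitivity. Taking $b$ to be no purchase gives the depreciation rate and $d_j^*$ together. The argument needs no sufficient statistic, no logit denominator, and no earlier identification result. It also works under the slightly weaker bound $d_j^*\leq T/2$, covers the boundary case $d_j^*=1$, and corrects the displayed formula for $d_j^*$ by one unit.

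The ingredients have clear precedents. Comparing rearranged histories goes back to Cox (1958) and Chamberlain (1985), and to Magnac (2000) for multinomial choice. Holding covariates fixed across periods is due to Honor\'e and Kyriazidou (2000). The histories themselves, and the idea that a cap on duration equalizes continuation values, come from the two papers discussed above. That a cross ratio of individual logit transition probabilities is free of fixed effects is Lemma 1 of Aguirregabiria and Carro (2021). Removing continuation values with an action that resets the state is the renewal argument used by Arcidiacono and Miller (2011), among others. Comparisons between spells that share an unobserved effect appear in Honor\'e (1993), Frederiksen, Honor\'e, and Hu (2007), and Alvarez, Borovi\v{c}kov\'a, and Shimer (2025). My contribution is the reduction of the whole theorem to one factorization.

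In recent work, Dano, Honor\'e, and Weidner (2026) also cancel logit denominators by permuting outcomes, and they obtain moment conditions that do not require matching covariates. Their endogenous state is the lagged choice, so their results do not deliver the depreciation parameters studied here.

Section \ref{sec:model} sets out the model. Section \ref{sec:id} states and proves the theorem. Section \ref{sec:est} derives the conditional likelihood, and Section \ref{sec:con} concludes.

\section{Model}\label{sec:model}

The model is that of Aguirregabiria (2023). I drop the consumer index and condition throughout on observed consumer characteristics, including income $\mu$. The structural parameters may depend on these characteristics.

\subsection{Basics}

In each period the consumer chooses $y\in\{0,1,\dots,J\}$, where $0$ is no purchase and $1,\dots,J$ are brands, with $J\geq2$. Her state is $x=(\ell,d)$, where $\ell$ is the brand last purchased and $d\geq 1$ is the time since that purchase. Brand $\ell$ stops depreciating at an unknown duration $d_\ell^*\in\{1,2,\dots,\infty\}$, and I record $d$ top-coded at this value. The state then moves to
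\begin{equation}\label{eq:f}
f(y,x)=
\begin{cases}
(\ell,\ \min\{d+1,d_\ell^*\}) & \text{if } y=0,\\
(y,\ 1) & \text{if } y\geq1.
\end{cases}
\end{equation}
Top-coding does not change the consumer's problem, because the top-coded state determines both her current utility, given below, and its own next value.

\subsection{Utility}

The consumer's unobserved type is $\eta=(\alpha(1),\dots,\alpha(J),\delta)$, consisting of brand tastes and a discount factor $\delta\in[0,1)$. Let $q$ be the price state, which determines the prices $p(1),\dots,p(J)$. For a known, strictly increasing function $h$, write $h_q(j)=h(\mu-p(j))$ and $h_q(0)=h(\mu)$. Choice $y$ yields utility $u_\eta(y,x,q)+\varepsilon(y)$, where
\begin{equation}\label{eq:u}
u_\eta(y,x,q)=
\begin{cases}
\alpha(\ell)+\gamma\,h_q(0)-\beta^{dep}(\ell)\,d & \text{if } y=0,\\
\alpha(y)+\gamma\,h_q(y)-\beta^{sc}(\ell,y) & \text{if } y\geq1,
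\end{cases}
\end{equation}
and $\beta^{sc}(j,j)=0$. As in the original paper, the parameters of interest are $\gamma$, the rates $\beta^{dep}(j)$, the thresholds $d_j^*$, and the round-trip switching costs
\[
\widetilde\beta^{sc}(k,j)=\beta^{sc}(k,j)+\beta^{sc}(j,k).
\]
If $\beta^{dep}(j)=0$, the threshold has no effect on behavior, and I set $d_j^*=1$.

\subsection{Stochastic process for prices}

Call a price path $(q_1,\dots,q_T)$ \textit{available} if the data determine the probabilities of choice histories conditional on it. A path of positive probability is available. With continuous prices, so is a path in the support at which these conditional probabilities are continuous, as in Honor\'e and Kyriazidou (2000).

\begin{assumption}\label{as:1}
\textit{(A) The price state $q_t=(z_t,e_t)$ is observed and has a persistent part $z_t$ and a transitory part $e_t$. (B) The law of $q_{t+1}$ given the past is time-invariant and depends only on $z_t$. (C) There are price states $q=(z,e)$ and $q'=(z,e')$ such that some path with $q_2=\dots=q_T=q$ is available, some path with $(q_2,q_3,q_4)=(q',q,q)$ is available, and $h_{q'}(k)-h_{q'}(j)\neq h_q(k)-h_q(j)$ for some brands $k,j$.} $\quad\blacksquare$
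\end{assumption}

Aguirregabiria (2023) phrases (C) as a support condition on price increments. I state it in the form in which his proof uses it, by listing the paths on which that proof conditions. The inequality in (C) holds whenever $q'$ and $q$ differ in the price of exactly one brand, as with a promotion. With discrete prices, both paths have positive probability if $z_1=z$ does and if $q$ and $q'$ can each follow $z$.

\subsection{Consumer decision problem}

The consumer maximizes expected discounted utility over an infinite horizon, and her values are taken to be finite.

\begin{assumption}\label{as:2}
\textit{The shocks $\varepsilon_t(y)$ are i.i.d.\ type I extreme value, and are independent of the type, the initial state $x_1$, and the price path. The distribution of $(\eta,x_1)$ given the price path is unrestricted.} $\quad\blacksquare$
\end{assumption}

By Assumption \ref{as:1}(B), the continuation value depends only on the type, the next state, and the current $z$. Denote it by $v_\eta(f(y,x),z)$. The choice probabilities are therefore positive and have the logit odds
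\begin{equation}\label{eq:odds}
\frac{P_\eta(a\mid x,q)}{P_\eta(b\mid x,q)}
=\exp\Big\{u_\eta(a,x,q)-u_\eta(b,x,q)+v_\eta(f(a,x),z)-v_\eta(f(b,x),z)\Big\}.
\end{equation}
Nothing else about $v_\eta$ will be used.

\section{Identification}\label{sec:id}

The data are the joint distribution of choices and price states over $T$ periods. A history lists the choices from period 1 onward and may be shorter than $T$. Given the price path, the type, and the initial state, its probability $\PP_\eta(\cdot)$ is the product of the choice probabilities along it. Integrating over $(\eta,x_1)$ given the price path yields $\PP(\cdot)$, which is known on available paths.

\begin{assumption}\label{as:3}
\textit{For every brand $j$, $d_j^*\leq T/2$.} $\quad\blacksquare$
\end{assumption}

\begin{theorem}
Let $T\geq4$ and let Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{enumerate}
\item[(a)] The parameter $\gamma$ and all the switching costs $\widetilde\beta^{sc}(k,j)$ are identified.
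\item[(b)] Under Assumption \ref{as:3}, all the rates $\beta^{dep}(j)$ and thresholds $d_j^*$ are identified as well.
\end{enumerate}
No history with more than four purchases is needed.
\end{theorem}

\subsection{Odds-ratio approach}

Fix a brand $a\geq1$, an alternative $b\neq a$, and $n\geq1$ with $2n+2\leq T$. Consider
\[
A=(a,\,\mathbf{b}_{n-1},\,a,\,\mathbf{b}_{n+1}),\qquad
B=(a,\,\mathbf{b}_{n},\,a,\,\mathbf{b}_{n}).
\]
Let $s_m$ be the state reached after the choices $(a,\mathbf{b}_{m-1})$. By \eqref{eq:f}, it does not depend on anything that happened before the purchase of $a$. Write $\Delta(x,q)=u_\eta(a,x,q)-u_\eta(b,x,q)$.

\begin{lemma}
Suppose that the price state is $q'=(z,e')$ in period $n+1$ and $q=(z,e)$ in periods $n+2,\dots,2n+2$. If $s_{n+2}=s_{n+1}$, then
\begin{equation}\label{eq:key}
\log\frac{\PP(A)}{\PP(B)}=\Delta(s_n,q')-\Delta(s_{n+1},q),
\end{equation}
and the right-hand side does not depend on the type.
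\end{lemma}

\begin{proof}
Fix $(\eta,x_1)$. The histories share their first $n$ choices, which lead to $s_n$ and have some probability $C$. In each history, the second purchase of $a$ is followed by $n$ choices of $b$ at prices $q$, which have probability $R=\prod_{m=1}^nP_\eta(b\mid s_m,q)$. Hence
\begin{align*}
\PP_\eta(A)&=C\cdot P_\eta(a\mid s_n,q')\cdot R\cdot P_\eta(b\mid s_{n+1},q),\\
\PP_\eta(B)&=C\cdot P_\eta(b\mid s_n,q')\cdot P_\eta(a\mid s_{n+1},q)\cdot R.
\end{align*}
So $\PP_\eta(A)/\PP_\eta(B)$ is the odds of $a$ against $b$ at $(s_n,q')$, divided by the same odds at $(s_{n+1},q)$. From both states, $a$ leads to $s_1$ and $b$ leads to $s_{n+1}$. The continuation values in \eqref{eq:odds} therefore cancel, which gives \eqref{eq:key} for $\PP_\eta$. Tastes cancel too: they enter both $\Delta$ terms as $\alpha(a)-\alpha(b)$ if $b\geq1$, and as $\alpha(a)-\alpha(a)$ if $b=0$. Thus $\PP_\eta(A)$ is a fixed multiple of $\PP_\eta(B)$, and integrating over $(\eta,x_1)$ preserves this relation.
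\end{proof}

\subsection{Switching costs and price sensitivity}

\begin{proof}[Proof of part (a)]
Take distinct brands $a=k$ and $b=j$, and $n=1$. Then $s_1=(k,1)$ and $s_2=s_3=(j,1)$, so the Lemma applies. Substituting \eqref{eq:u} into \eqref{eq:key},
\begin{equation}\label{eq:sc}
\log\frac{\PP(k,k,j,j)}{\PP(k,j,k,j)}
=\widetilde\beta^{sc}(k,j)+\gamma\Big\{\big[h_{q'}(k)-h_{q'}(j)\big]-\big[h_q(k)-h_q(j)\big]\Big\}.
\end{equation}
On the constant path of Assumption \ref{as:1}(C) the term in braces is zero, which gives every $\widetilde\beta^{sc}(k,j)$. On the other path it is known and nonzero for some $k,j$, which gives $\gamma$.
\end{proof}

\subsection{Duration dependence}

Fix a brand $j$ and condition on the constant path of Assumption \ref{as:1}(C). Define
\[
D_0=\log\frac{\PP(j,0)}{\PP(j,j)}+\gamma\,[h_q(j)-h_q(0)],
\qquad
D_n=\log\frac{\PP(j,\mathbf{0}_{n-1},j,\mathbf{0}_{n+1})}{\PP(j,\mathbf{0}_{n},j,\mathbf{0}_{n})}
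\quad\text{for } 1\leq n\leq \tfrac T2-1.
\]
By part (a), all these numbers are known.

\begin{proof}[Proof of part (b)]
Take $a=j$, $b=0$, and $q'=q$. Then $s_m=(j,\min\{m,d_j^*\})$ and
\[
\Delta(s_m,q)=\gamma\,[h_q(j)-h_q(0)]+\beta^{dep}(j)\min\{m,d_j^*\}.
\]
We have $s_{n+2}=s_{n+1}$ whenever $n\geq d_j^*-1$, so for $n\geq1$ the Lemma gives
\begin{equation}\label{eq:dep}
D_n=
\begin{cases}
-\beta^{dep}(j) & \text{if } n=d_j^*-1,\\
0 & \text{if } n\geq d_j^*.
\end{cases}
\end{equation}
The first line also holds for $n=0$. Indeed, if $d_j^*=1$, both $0$ and $j$ lead from $s_1$ back to $s_1$, so \eqref{eq:odds} gives $\PP(j,0)=e^{-\Delta(s_1,q)}\,\PP(j,j)$.

By Assumption \ref{as:3}, $D_{d_j^*-1}$ is among the known terms. If $\beta^{dep}(j)\neq0$, equation \eqref{eq:dep} shows that it is the last nonzero one, so
\begin{equation}\label{eq:dstar}
d_j^*=1+\max\{n:D_n\neq0\},\qquad \beta^{dep}(j)=-D_{d_j^*-1}.
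\end{equation}
If $\beta^{dep}(j)=0$, then $d_j^*=1$ and \eqref{eq:dep} shows that every term is zero. The data distinguish the two cases, and in each they determine both parameters.
\end{proof}

This completes the proof of the Theorem. Three remarks relate it to the original statements.

\medskip
\noindent\textbf{(i) The threshold.} The Proposition displayed in Aguirregabiria (2023) equates $d_j^*$ with the maximum in \eqref{eq:dstar}, without adding one. Equation \eqref{eq:dep} shows that the one is needed. His formula for $\beta^{dep}(j)$, which uses $n=d_j^*-1$, agrees with \eqref{eq:dstar}.

\medskip
\noindent\textbf{(ii) Gaps between purchases.} In both histories of \eqref{eq:sc}, insert $n_1$ zeros after the first purchase and $n_2$ zeros after each of the next two. Let the price state be $q'$ at the second purchase and $q$ afterwards. From the second purchase on, each history contains one run of zeros after $k$, one after $j$, and one purchase of $j$ at the end of the run after $k$. These factors cancel. What remains is the odds of $k$ against $j$ with last brand $k$ at $q'$, divided by the same odds with last brand $j$ at $q$. Odds between two brands do not depend on $d$, so \eqref{eq:sc} is unchanged.

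\medskip
\noindent\textbf{(iii) Purchase time.} The proof of part (a) never refers to alternative $0$. It therefore also covers the version of the model in which $t$ counts purchases and there is no outside option.

\section{Estimation}\label{sec:est}

Take the thresholds as given, and collect $\gamma$, $\widetilde\beta^{sc}$, and $\beta^{dep}$ in a vector $\theta$. Equation \eqref{eq:sc} and the first line of \eqref{eq:dep} each have the form $\log[\PP(A)/\PP(B)]=c'\theta$ for a pair of histories $A,B$ and a known vector $c$. On the corresponding price paths,
\[
\PP(A\mid A\cup B)=\frac{\exp(c'\theta)}{1+\exp(c'\theta)}.
\]
Adding these binary logit log-likelihoods over pairs and consumers gives a conditional likelihood of the kind proposed by Aguirregabiria (2023). It is concave and contains no continuation value. The vectors $c$ span the parameter space, since Section \ref{sec:id} recovers $\theta$ from the numbers $c'\theta$. When the price paths have positive probability, the population criterion is therefore uniquely maximized at the true $\theta$. For continuous prices, he uses the kernel weights of Honor\'e and Kyriazidou (2000). I make no new claim about the sampling properties of either estimator.

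\section{Conclusions}\label{sec:con}

Identification in this FE demand model rests on three facts: a purchase resets the state, repeating an alternative eventually leaves the state unchanged, and logit odds are exponentials of differences in value. One pair of histories exploits all three.

The proof keeps two restrictions of the original result. Prices must stay constant over part of the history, and a bound on the duration at which depreciation stops must be known. A natural question for further work is whether moment conditions like those of Dano, Honor\'e, and Weidner (2026) can relax the first restriction when duration is a state variable.

\end{document}
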